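\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ASPIC}{\mathrm{ASPIC}^{+}}
\newcommand{\ABA}{\mathrm{ABA}}
\newcommand{\ABAf}{\ABA^{\mathtt{f}}}
\newcommand{\ABAd}{\ABA^{\mathtt{d}}}
\newcommand{\ABAr}{\ABA^{\mathtt{r}}}
\newcommand{\AT}{\mathtt{AT}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Rs}{\mathcal{R}_{\mathrm{str}}}
\newcommand{\Rd}{\mathcal{R}_{\mathrm{def}}}
\newcommand{\Val}{\mathbb{V}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rname}{\mathrm{name}}
\newcommand{\conc}{\mathrm{conc}}
\newcommand{\Arg}{\mathrm{Arg}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\flg}{\mathrm{fl}}
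\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\sem}{\mathsf{sem}}
\newcommand{\eli}{\lhd_{\mathsf{E}}}
\newcommand{\dem}{\lhd_{\mathsf{D}}}
\newcommand{\cc}[1]{\mathsf{#1}}

\title{Eliminating Weakest-Link Priorities from $\ASPIC$:\\ A Dichotomy and Exact Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the weakest-link priorities of finite $\ASPIC$ theories can be expressed efficiently in assumption-based argumentation (ABA). Fix the elitist or the democratic lifting and a class of priority orders closed under induced suborders. If the class omits one member of an explicit sequence of orders, there is a polynomial-time translation into flat ABA without priorities. Otherwise grounded, complete and preferred acceptance are $\cc{PSPACE}$-complete already for theories closed under transposition. In that case no such translation exists, even into non-flat ABA with reverse defeat, unless $\cc{PH}=\cc{PSPACE}$. For arbitrary orders and without transposition, the democratic lifting stays in $\cc{PSPACE}$, whereas grounded acceptance under the elitist lifting is $\cc{EXP}$-complete. For that lifting a general polynomial-time translation into flat ABA without priorities is impossible unconditionally.
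\end{abstract}

\section{Introduction}

The purpose of this paper is to find out what priorities add to structured argumentation. Heyninck, Pardo and Stra{\ss}er \cite{HPS} compare three versions of assumption-based argumentation \cite{BDKT}: one without priorities ($\ABAf$), one that discards attacks by weaker assumptions ($\ABAd$), and one that reverses them ($\ABAr$, after \cite{CT}). They move priorities into the object language by labelling formulas with values, and conclude that priorities give ABA no additional expressive power. The first question they leave open is whether the same holds for $\ASPIC$ \cite{Prakken,MP}. A positive answer is plausible: $\ASPIC$ discards weak attacks as $\ABAd$ does, and without priorities it translates into ABA \cite{HS}.

We answer the question for finite theories under the weakest-link principle, with both standard liftings. A translation always exists. We identify, for each lifting, the patterns in the priority order that obstruct an efficient one. When these patterns are allowed, priorities raise the complexity of grounded reasoning from polynomial time to polynomial space or to exponential time. To our knowledge, the best lower bound previously known for it was $\cc{NP}$-hardness \cite{LOWJ}.

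\medskip\noindent
\textbf{Outline of the paper:} Section~\ref{sec:prelim} fixes the two formalisms. Section~\ref{sec:cons} explains how $\ASPIC$ differs from $\ABAd$ and what contraposition guarantees. Section~\ref{sec:trans} translates $\ASPIC$ into flat $\ABAf$ and bounds the size of the result. Section~\ref{sec:qbf} proves $\cc{PSPACE}$-completeness and the dichotomy over priority orders (Theorem~\ref{thm:dich}). Section~\ref{sec:succ} shows that, without contraposition, the elitist lifting simulates Dung frameworks of exponential size. The translations are shown below, with the polynomial-time ones drawn solid.

\begin{center}
\begin{tikzpicture}[>=stealth,semithick]
\node (q) at (-4.8,0.6) {quantified Boolean formulas};
\node (g) at (-4.8,-0.6) {succinct Dung frameworks};
\node (a) at (0.4,0) {$\ASPIC$};
\node (f) at (4,0) {flat $\ABAf$};
\draw[->] (q.east) -- node[above] {Sec.~\ref{sec:qbf}} (a);
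\draw[->] (g.east) -- node[below] {Sec.~\ref{sec:succ}} (a);
\draw[->,dashed] (a) -- node[above] {Sec.~\ref{sec:trans}} (f);
\end{tikzpicture}
\end{center}

They yield the following completeness results for finite theories with arbitrary partial orders of values.

\begin{center}
\begin{tabular}{l|ccc}
 & contrapositive, & unrestricted, & unrestricted,\\
acceptance & either lifting & democratic & elitist\\ \hline
grounded, skeptical complete & $\cc{PSPACE}$ & $\cc{PSPACE}$ & $\cc{EXP}$\\
credulous complete, preferred & $\cc{PSPACE}$ & $\cc{PSPACE}$ & $\cc{NEXP}$\\
skeptical preferred & $\cc{PSPACE}$ & $\cc{PSPACE}$ & $\cc{coNEXP}^{\cc{NP}}$\\
credulous stable & not treated, see \cite{LWJ22} & $\cc{PSPACE}$ & $\cc{NEXP}$\\
skeptical stable & not treated, see \cite{LWJ22} & $\cc{PSPACE}$ & $\cc{coNEXP}$
\end{tabular}
\end{center}

As in $\ABAd$ and in \cite{Prakken}, we define conflict-freeness by defeats. For contrapositive theories the attack-based definition of \cite{MP} gives the same extensions. Unrestricted theories may have inconsistent extensions, but $\cc{EXP}$-hardness holds even for theories whose complete extensions are all consistent (Theorem~\ref{thm:consistent}).

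\section{$\ASPIC$ and Assumption-Based Argumentation}\label{sec:prelim}

We use $\ASPIC$ as presented in \cite{MP}, with the corrected set comparisons. Axioms and ordinary premises are written as rules without antecedents. Following \cite{HPS}, priorities are expressed by values.

\begin{definition}[Theory]
A \emph{theory} $\AT$ consists of the following finite, explicitly listed components:
\begin{itemize}
\item a language $\La$ and a contrariness function $\overline{\phantom{A}}:\La\to\wp(\La)$. Formulas $\varphi,\psi$ are \emph{contradictories} if $\varphi\in\overline{\psi}$ and $\psi\in\overline{\varphi}$;
\item a set $\Rs$ of strict rules $\varphi_1,\dots,\varphi_m\to\varphi$, where $m\geq0$;
\item a set $\Rd$ of defeasible rules $\varphi_1,\dots,\varphi_m\Rightarrow\varphi$, divided into two \emph{sorts}: ordinary premises (sort 1, with $m=0$) and defeasible rules proper (sort 2);
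\item a partial function $\rname$ from the rules of sort 2 to $\La$;
\item a partial order $(\Val,\leq)$ of values and a function $\val:\Rd\to\Val$.
\end{itemize}
For $X\subseteq\Rd$, we write $X^s$ for the set of its rules of sort $s$.
\end{definition}

\begin{definition}[Argument]
If $r$ is a rule with antecedents $\varphi_1,\dots,\varphi_m$ and head $\varphi$, and $A_1,\dots,A_m$ are arguments for $\varphi_1,\dots,\varphi_m$, then the finite tree $A=r(A_1,\dots,A_m)$ is an \emph{argument} for $\conc(A)=\varphi$, with \emph{top rule} $r$. Its \emph{subarguments} are $A$ and the subarguments of the $A_j$. The set of defeasible rules in $A$ is $D(A)$. A \emph{target} of $A$ is a subargument whose top rule is defeasible.
\end{definition}

\begin{definition}[Liftings, weakest link]
The \emph{elitist} and \emph{democratic} liftings are:
\begin{center}
\begin{tabular}{lcl}
$X\eli Y$ & iff & some $r\in X$ satisfies $\val(r)<\val(r')$ for all $r'\in Y$;\\[1mm]
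$X\dem Y$ & iff & $X\neq\emptyset$, and either $Y=\emptyset$ or\\
& & every $r\in X$ satisfies $\val(r)<\val(r')$ for some $r'\in Y$.
\end{tabular}
\end{center}
Given a lifting $\lhd$, let $X\prec Y$ iff $X\neq\emptyset$ and $X^s\lhd Y^s$ for each sort $s$ with $X^s\cup Y^s\neq\emptyset$. For arguments, $A\prec B$ means $D(A)\prec D(B)$.
\end{definition}

\begin{definition}[Attack, defeat]
For $r\in\Rd$ with head $\varphi$, let $P(r)$ be the set of contradictories of $\varphi$. Let $U(r)$ consist of $\overline{\varphi}\setminus P(r)$ and, if $r$ has a name, of $\overline{\rname(r)}$. Where $B'$ is a target of $B$ with top rule $r$:
\begin{center}
\begin{tabular}{lcl}
$A$ \emph{attacks} $B$ (at $B'$) & iff & $\conc(A)\in U(r)\cup P(r)$;\\[1mm]
$A$ \emph{defeats} $B$ (at $B'$) & iff & $\conc(A)\in U(r)$, or $\conc(A)\in P(r)$ and $A\not\prec B'$.
\end{tabular}
\end{center}
For a set $E$ of arguments, $N_{\AT}(E)$ is the set of arguments defeated by no member of $E$.
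\end{definition}

A Dung framework \cite{Dung} is a directed graph $G$, and $N_G(S)$ is the set of vertices receiving no edge from $S$. A \emph{flat $\ABAf$ framework} consists of a language, strict rules, a set $Ab$ of assumptions that head no rule, and a set of contraries for each assumption. We write $\Delta\vdash\varphi$ if $\varphi$ is derivable from a subset of $\Delta\subseteq Ab$. Here $N(\Delta)$ is the set of assumptions none of whose contraries is derivable from $\Delta$. All three operators reverse inclusion, so the usual semantics can be defined once.

\begin{definition}[Semantics]
Given such an operator $N$, put $N^2=N\circ N$. A set $E$ is \emph{conflict-free} if $E\subseteq N(E)$, and it \emph{defends} the members of $N^2(E)$. It is a \emph{complete} extension if $E=N^2(E)\subseteq N(E)$, \emph{grounded} if it is the least complete extension, \emph{preferred} if it is a maximal one, and \emph{stable} if $E=N(E)$. We let $\sem$ range over these four semantics.

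A formula is \emph{credulously} (\emph{skeptically}) accepted if some (every) $\sem$-extension contains an argument for it or, in ABA, derives it. ``Acceptance'' without qualification refers to each of the two modes.
\end{definition}

The grounded extension always exists and is the least element of $\Fix(N^2)$, the set of fixed points of $N^2$.

\begin{remark}\label{rem:transfer}
The operator $N$ maps $\Fix(N^2)$ to itself, and the four semantics are defined within $\Fix(N^2)$ from $N$ and $\subseteq$. So an order isomorphism $J:\Fix(N^2)\to\Fix(N'^2)$ with $J\circ N=N'\circ J$ restricts to a bijection between the $\sem$-extensions, for each $\sem$.
\end{remark}

\begin{remark}\label{rem:self}
Every set $N_{\AT}(E)$, hence every complete extension, is closed under subarguments and under applications of strict rules. Moreover, a conflict-free $E$ defends no argument $A$ with a self-defeating subargument $B$. Indeed, $B$ defeats $A$, so some $C\in E$ would have to defeat $B$. But then $C$ defeats $A$, and $E$ does not defeat $C$.
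\end{remark}

\begin{definition}[Translation]
A \emph{$\sem$-translation} maps each theory of a given class to an assumption-based framework whose language includes $\La$ and in which the same formulas of $\La$ are accepted under $\sem$.
\end{definition}

Our positive result gives more, namely a bijection between extensions. Our negative results hold even if only one mode of acceptance is to be preserved.

All theories constructed below have as language a set of atoms and their negations, with $\overline{p}=\{\neg p\}$ and $\overline{\neg p}=\{p\}$. They have no ordinary premises. Note that if a rule with head $w$ is named $\neg w$, then every argument with this top rule defeats itself.

\section{Some considerations on $\ASPIC$ and $\ABAd$}\label{sec:cons}

\subsection{$\ASPIC$ and Conflict Preservation}

In both systems, contraposition is the usual means of securing consistency. We use a weak form of it.

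\begin{definition}[Contraposition]
A theory is \emph{contrapositive} if the following holds. Whenever a tree of strict rules derives $\varphi$ from hypotheses $\psi_1,\dots,\psi_m$ (listed with repetitions) and $\varphi'$ is a contradictory of $\varphi$, then for each $i$ some contradictory of $\psi_i$ is strictly derivable from a subset of $\{\varphi'\}\cup\{\psi_j:j\neq i\}$.

A theory is \emph{closed under transposition} if for every strict rule $\varphi_1,\dots,\varphi_m\to\varphi$, every contradictory $\varphi'$ of $\varphi$ and every $i$, some strict rule leads from $\varphi'$ and the $\varphi_j$ with $j\neq i$ to a contradictory of $\varphi_i$.
\end{definition}

The second property implies the first: transpose the rules on the path from the root to $\psi_i$. The next lemma is essentially due to Modgil and Prakken \cite{MP}. We prove it for the present definition.

\begin{lemma}[Conflict preservation]\label{lem:conflict}
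Let $\AT$ be contrapositive and $E$ complete, under either lifting. If a member of $E$ attacks $B$, then a member of $E$ defeats $B$.
\end{lemma}

\begin{proof}
We first prove a claim. Suppose that $B'$ has top rule $r\in\Rd$, that $\conc(A)\in P(r)$ and that $A\prec B'$. Then $A$ is defeated by an argument $C$ all of whose targets are targets of $A$ or of $B'$.

Fix a sort $s$ with $D(B')^s\neq\emptyset$. Then $D(A)^s\lhd D(B')^s$, so $D(A)^s\neq\emptyset$. Let $A_1,\dots,A_m$ be the maximal occurrences of targets in $A$. By contraposition, for each $i$ there is an argument $C_i$ for a contradictory of $\conc(A_i)$, built by strict rules from some of $B'$ and the $A_j$.

For the elitist lifting, choose $r_0\in D(A)^s$ whose value is below all values of $D(B')^s$ and is minimal among the values of $D(A)^s$. Choose $i$ with $r_0\in D(A_i)$. No rule in $D(A)^s\cup D(B')^s$ has a value below $\val(r_0)$. Hence $C_i\not\prec A_i$, and we take $C=C_i$.

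For the democratic lifting, let $h(A)$ be the greatest height in $\Val$ of a value of $D(A)^s$. We use induction on $h(A)$, keeping $s$ fixed. Choose $i$ with $D(A_i)^s\neq\emptyset$. If $C_i\not\prec A_i$, take $C=C_i$. Otherwise
\[h(C_i)<h(A_i)\leq h(A)<h(B').\]
So $C_i$ does not contain $B'$, and all its targets are targets of $A$. The induction hypothesis for the pair $(C_i,A_i)$ gives an argument $C$ that defeats $C_i$, hence $A$, and whose targets are targets of $A$. This proves the claim.

Now let $A\in E$ attack $B$ at $B'$ without defeating it, and take $C$ as in the claim. Since $E$ defends $A$, it defeats $C$ at some target. This is not a target of $A$, because $E$ is conflict-free. So it is a target of $B'$, and $E$ defeats $B$.
\end{proof}

In particular, no member of such an extension attacks a member of it. This is why the two definitions of conflict-freeness give the same extensions for contrapositive theories.

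\subsection{On the relation between rules and extensions}

In $\ABAd$ an attacker is compared with a single assumption, whose value is fixed. In $\ASPIC$ it is compared with the whole derivation that ends in the attacked rule. One rule can therefore be acceptable in one derivation and unacceptable in another, even under contraposition.

\begin{example}\label{ex:guard}
Let $x<y_0$, with $y_1$ incomparable to both. Take the rule ${\Rightarrow}\,p_1$ of value $y_1$, and the rules
\[{\Rightarrow}\,p_0,\qquad p_0\Rightarrow p,\qquad p_1\Rightarrow p,\qquad p\Rightarrow q\]
of value $y_0$. Add rules ${\Rightarrow}\,w$ and ${\Rightarrow}\,w'$ of value $x$, named $\neg w$ and $\neg w'$, and the strict rule $w,w'\to\neg q$ with its two transpositions.

The argument for $\neg q$ is neither accepted nor defeated by an accepted argument. Under the elitist lifting it defeats the argument for $q$ through $p_1$, but not the one through $p_0$. So the grounded extension omits the former, although each of its rules occurs in some member of the extension.
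\end{example}

\section{Translating $\ASPIC$ into $\ABAf$}\label{sec:trans}

\subsection{The translation}

We combine two known ideas: assumptions that license defeasible rules \cite{HS}, and formulas labelled with priorities \cite{HPS}. In view of Ex.~\ref{ex:guard}, we need one assumption for each rule and each strength with which it can be applied. Fix a theory and a lifting, and put ${\downarrow}y=\{x\in\Val:x<y\}$.

\begin{definition}[Types, flags]
The \emph{type} of $Y\subseteq\Rd$ is $\tp(Y)=(u_1,u_2)$, where $u_s$ is a special symbol $\star$ if $Y^s=\emptyset$, and otherwise
\[u_s=\bigcap_{r\in Y^s}{\downarrow}\val(r)\quad\text{(elitist)},\qquad
u_s=\bigcup_{r\in Y^s}{\downarrow}\val(r)\quad\text{(democratic)}.\]
Let $T$ be the set of all types. For $u\in T$, the \emph{$u$-flag} of a rule $r$ of sort $s$ is $(s,1)$ if $u_s=\star$ or $\val(r)\in u_s$, and is $(s,0)$ otherwise. The set of $u$-flags of the rules in $X$ is $\flg_u(X)$.
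\end{definition}

We have $\tp(X\cup Y)=\tp(X)\sqcup\tp(Y)$, where $\sqcup$ is componentwise intersection (elitist) or union (democratic), with $\star$ neutral. If $u=\tp(Y)$ and $F=\flg_u(X)$, then
\begin{equation}\label{eq:flags}
X^s\eli Y^s\iff(s,1)\in F,\qquad X^s\dem Y^s\iff(s,1)\in F\text{ and }(s,0)\notin F.
\end{equation}
Whether $X^s$ and $Y^s$ are empty can also be read off from $F$ and $u$. So $X\prec Y$ is a condition on $F$ and $u$ alone, which we write $F\prec u$.

\begin{definition}[Translation $\tau$]
The flat framework $\tau(\AT)$ has the assumptions $Ab=\Rd\times T$. Its other formulas are those of $\La$ and new atoms $\varphi^{t,u,F}$ and $[r,j]^{t,u,F}$, where $t,u\in T$ and $F$ is one of the 16 sets of flags. Let $r$ be a rule of $\AT$ with antecedents $\varphi_1,\dots,\varphi_m$ and head $\varphi$, and put $r^\circ=\{r\}\cap\Rd$. Then $\tau(\AT)$ has all rules of the forms
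\begin{align*}
&\to[r,0]^{\tp(r^\circ),\,u,\,\flg_u(r^\circ)},\\
[r,j-1]^{t,u,F},\ \varphi_j^{t',u,F'}&\to[r,j]^{t\sqcup t',\,u,\,F\cup F'}&&\text{for }1\leq j\leq m,\\
[r,m]^{t,u,F}&\to\varphi^{t,u,F}&&\text{if $r$ is strict},\\
[r,m]^{t,u,F},\ (r,t)&\to\varphi^{t,u,F}&&\text{if $r$ is defeasible},\\
\varphi^{t,u,F}&\to\varphi.
\end{align*}
The contraries of $(r,u)$ are the members of $U(r)$ and the atoms $\psi^{t,u,F}$ with $\psi\in P(r)$ and $F\not\prec u$. We write $N_\tau$ for the operator of $\tau(\AT)$.
\end{definition}

For $\Delta\subseteq Ab$, let $\Arg(\Delta)$ be the set of arguments such that $(r,\tp(D(B')))\in\Delta$ for each of their targets $B'$, where $r$ is the top rule of $B'$.

\begin{theorem}\label{thm:tau}
For any theory, either lifting and any $\sem$, the map $\Arg$ is a bijection from the $\sem$-extensions of $\tau(\AT)$ onto those of $\AT$. For $\varphi\in\La$, we have $\Delta\vdash\varphi$ iff $\Arg(\Delta)$ contains an argument for $\varphi$. The translation is computable in time polynomial in $|\AT|$ and $|T|$, and hence always in exponential time.
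\end{theorem}

\begin{proof}
Say that $X$ \emph{fits} $(t,u,F)$ if $\tp(X)=t$ and $\flg_u(X)=F$. Then:
\begin{itemize}
\item $\Delta\vdash[r,j]^{t,u,F}$ iff there are $A_1,\dots,A_j\in\Arg(\Delta)$ for the first $j$ antecedents of $r$ such that $r^\circ\cup D(A_1)\cup\dots\cup D(A_j)$ fits $(t,u,F)$;
\item $\Delta\vdash\varphi^{t,u,F}$ iff there is $A\in\Arg(\Delta)$ for $\varphi$ such that $D(A)$ fits $(t,u,F)$.
\end{itemize}
Both statements follow from left to right by induction on derivations, and from right to left by induction on arguments and on $j$. The steps use only that $\tp$ turns unions into $\sqcup$ and that $\flg_u$ preserves unions. The assertion about $\Delta\vdash\varphi$ follows.

For a set $E$ of arguments, let $K(E)$ consist of the $(r,u)\in Ab$ for which no $A\in E$ satisfies
\begin{equation}\label{eq:K}
\conc(A)\in U(r),\quad\text{or}\quad\conc(A)\in P(r)\text{ and }\flg_u(D(A))\not\prec u.
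\end{equation}
The definition of defeat and the two statements above give, respectively,
\begin{equation}\label{eq:factor}
N_{\AT}=\Arg\circ K,\qquad N_\tau=K\circ\Arg.
\end{equation}
The maps $\Arg$ and $M=K\circ\Arg\circ K$ are monotone, with $N_{\AT}^2=\Arg\circ M$ and $N_\tau^2=M\circ\Arg$. So they are mutually inverse order isomorphisms between $\Fix(N_\tau^2)$ and $\Fix(N_{\AT}^2)$. Also $\Arg\circ N_\tau=N_{\AT}\circ\Arg$, and Remark~\ref{rem:transfer} applies.

Finally, $T$ is obtained by closing $\{\tp(\emptyset)\}$ under the maps $t\mapsto t\sqcup\tp(\{r\})$. The framework has $O(|\AT|\cdot|T|^3)$ rules, and $|T|\leq2^{|\Rd|}$.
\end{proof}

\subsection{Orders with few types}

\begin{definition}[Obstructions]
For $k\geq2$, the order $O_k$ has $2k$ elements $x_1,\dots,x_k,y_1,\dots,y_k$. Its only strict comparisons are
\begin{center}
$x_i<y_j$ iff $i\neq j$ \ (elitist lifting),\qquad $x_i<y_j$ iff $i=j$ \ (democratic lifting).
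\end{center}
\end{definition}

Thus $O_k$ is the standard example of dimension theory in the first case, and a disjoint union of $k$ two-element chains in the second. The following count is familiar from the theory of concept lattices; see \cite{AC}.

\begin{lemma}\label{lem:types}
If $\Val$ has no induced suborder isomorphic to $O_k$, then $|T|\leq(|\Val|+1)^{2(k-1)}$.
\end{lemma}

\begin{proof}
It suffices to show that each component $u_s\neq\star$ is an intersection (respectively, union) of at most $k-1$ sets ${\downarrow}y$. Take a shortest non-empty representation, using $y_1,\dots,y_m$, and suppose $m\geq k$. No $y_i$ can be dropped, so we can pick
\[x_i\in\Big(\bigcap_{j\neq i}{\downarrow}y_j\Big)\setminus{\downarrow}y_i,\qquad\text{respectively}\qquad x_i\in{\downarrow}y_i\setminus\bigcup_{j\neq i}{\downarrow}y_j.\]
The comparisons $x_i<y_j$ are then those of $O_m$. For $i\neq j$, some $x_l$ is below $y_i$ but not below $y_j$, so $y_i\not\leq y_j$. Likewise some $y_l$ is above $x_j$ but not above $x_i$, so $x_i\not\leq x_j$. For any $i,j$, the relation $y_i\leq x_j$ would put $y_i$ strictly below some $y_l$, which is impossible. So these elements induce $O_m$, which contains $O_k$.
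\end{proof}

Hence $\tau$ runs in polynomial time on total orders, on interval orders (which omit $O_2$), and on orders of any fixed width.

\section{Translating Quantified Boolean Formulas into $\ASPIC$}\label{sec:qbf}

We now show that the orders $O_k$ are an obstacle for every translation.

\subsection{Attacks that inspect a derivation}

The argument for $\neg q$ in Ex.~\ref{ex:guard} tests whether a certain value occurs in a derivation of $q$. The test remains in force even after some argument for $q$ has been accepted, since each transposed rule needs one of the unacceptable premises $w,w'$. We use such tests to force a derivation to be a winning strategy.

\begin{theorem}\label{thm:hard}
Fix either lifting and consider theories whose order of values is one of the $O_k$.
\begin{itemize}
\item[(1)] Complete, grounded and preferred acceptance are $\cc{PSPACE}$-hard, even for theories that are closed under transposition and have exactly one complete extension.
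\item[(2)] If contraposition is not required, stable acceptance is $\cc{PSPACE}$-hard as well.
\end{itemize}
\end{theorem}

\begin{proof}
We reduce from the truth of $Q_1z_1\dots Q_nz_n\,\Phi$, where $\Phi$ is a conjunction of non-empty clauses. This problem is $\cc{PSPACE}$-complete \cite{Pap}. Write $-\ell$ for the complement of a literal $\ell$.

\emph{Blocks.} A block has a level and a clause. For $i\leq n$, level $i$ has one block with clause $\{z_i,\neg z_i\}$ if $Q_i=\exists$, and two blocks with clauses $\{z_i\}$ and $\{\neg z_i\}$ if $Q_i=\forall$. Level $n+1$ has one block for each clause of $\Phi$. Let $\mathcal{B}_i$ be the set of blocks of level $i$, with $\mathcal{B}_{n+2}=\emptyset$, and put $m_i=\min(i,n)$.

The order of values is the obstruction with elements $x_c,y_c$, where the index $c$ is either $0$ or a pair of a block and a literal.

\emph{Main rules.} Consider a block $\beta\in\mathcal{B}_i$ and a literal $\lambda$ of its clause, and put $\pi=(\beta,\lambda)$. For all $1\leq j\leq m_i$ and $\ell\in\{z_j,\neg z_j\}\setminus\{-\lambda\}$, take
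\[p_{\pi,0}\Rightarrow e_\beta,\qquad q_{\pi,\ell}\Rightarrow p_{\pi,j-1},\qquad p_{\pi,j}\Rightarrow q_{\pi,\ell},\qquad(e_\gamma)_{\gamma\in\mathcal{B}_{i+1}}\Rightarrow p_{\pi,m_i}.\]
Add the rule $(e_\gamma)_{\gamma\in\mathcal{B}_1}\Rightarrow g$. The rule with head $q_{\pi,\ell}$ has value $y_{(\beta,\ell)}$. All other main rules have value $y_0$.

Read from its root, an argument for $e_\beta$ first \emph{writes} an assignment to $z_1,\dots,z_{m_i}$, by passing through one atom $q_{\pi,\ell}$ for each variable. The assignments that can be written are exactly those satisfying the clause of $\beta$. The argument then branches into one argument for each $e_\gamma$ of the next level.

\emph{Guards.} Consider an atom $q=q_{\pi,\ell}$ of level $i\leq n$ and a block $\gamma\in\mathcal{B}_{i+1}$. Put $c=(\gamma,-\ell)$ for the elitist lifting and $c=(\gamma,\ell)$ for the democratic one. With fresh atoms $w,w'$, add rules ${\Rightarrow}\,w$ and ${\Rightarrow}\,w'$ of value $x_c$, named $\neg w$ and $\neg w'$. Add also
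\[w,w'\to\neg q,\qquad w,q\to\neg w',\qquad w',q\to\neg w.\]
Call the resulting argument for $\neg q$ the \emph{guard} of $(q,\gamma)$. The theory is computable in polynomial time and is closed under transposition.

\emph{The complete extension.} Call an argument \emph{main} if it uses only main rules. Every other argument has a self-defeating subargument. By Remark~\ref{rem:self}, a complete extension $E$ contains only main arguments. These attack nothing, so $N_{\AT}(E)$ contains all arguments. Hence $E=N_{\AT}^2(E)$ is the set of arguments with no defeater, and it is the only complete extension.

\emph{Undefeated arguments for $g$.} Arguments for $g$ are main, and main arguments are attacked only by guards. Let $B'$ be an argument for $q=q_{\pi,\ell}$, and let $C$ be the guard of $(q,\gamma)$. By the definition of the obstructions, $C\prec B'$ holds iff
\begin{center}
$y_{(\gamma,-\ell)}$ does not occur in $B'$ \ (elitist),\qquad $y_{(\gamma,\ell)}$ occurs in $B'$ \ (democratic).
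\end{center}
Now $B'$ contains exactly one occurrence of an argument for $e_\gamma$, and values $y_{(\gamma,\cdot)}$ occur only where that argument writes its assignment. So under both liftings, $C$ fails to defeat $B'$ iff this assignment makes $\ell$ true.

It follows that an argument for $g$ is undefeated iff each assignment written in it at a level $i+1\geq2$ extends the one written by its parent at level $i$. Such an argument is a tree that chooses a truth value at each existential variable, branches over both at each universal variable, and ends only in assignments satisfying all clauses of $\Phi$. It exists iff the quantified formula is true. This proves (1).

For (2), delete the names and the rules with heads $\neg w$ and $\neg w'$. The guards are now unattacked, and they are the only attackers. So the set of undefeated arguments is the only complete extension and is stable. The rest is unchanged.
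\end{proof}

\subsection{Membership in polynomial space}

An extension of $\tau(\AT)$ can be exponentially large. In the following two cases it nevertheless has a short description.

\begin{theorem}\label{thm:pspace}
Acceptance under each of the four semantics is in $\cc{PSPACE}$
\begin{itemize}
\item[(1)] for contrapositive theories under either lifting, and
\item[(2)] for all theories under the democratic lifting.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:tau} we may work with $\tau(\AT)$, which we never write down. Its assumptions have polynomial length. They can be enumerated in polynomial space by running through the subsets of $\Rd$.

\emph{Step 1: applying $N_\tau$.} Suppose we have a membership oracle for $\Delta\subseteq Ab$. We decide in polynomial space whether some $A\in\Arg(\Delta)$ has $\conc(A)=\varphi$ and $D(A)=X$.

Consider a smallest such $A$. No branch of $A$ has two nodes whose subarguments agree in both conclusion and set of defeasible rules. Otherwise we could replace the larger subargument by the smaller, which changes neither the top rule nor the set of defeasible rules of any subargument nearer the root. The sets of defeasible rules along a branch form a chain. So $A$ has depth at most $|\La|(|\Rd|+1)$.

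Search recursively to this depth. Try each rule $r$ with head $\varphi$, requiring $(r,\tp(X))\in\Delta$ if $r$ is defeasible. Try each tuple $X_1,\dots,X_m$ with $X=r^\circ\cup X_1\cup\dots\cup X_m$, and test the antecedents one after another. This takes polynomial space. By looping over $(\varphi,X)$ and using \eqref{eq:K} and \eqref{eq:factor}, we can also decide $\Delta\vdash\varphi$ for $\varphi\in\La$, and membership in $N_\tau(\Delta)$, in polynomial space.

\emph{Step 2: codes.} We define codes $\sigma$ of polynomial length and sets $\Theta_\sigma\subseteq Ab$, with membership decidable from $\sigma$ in polynomial time. Every complete $\Delta$ will have the form $N_\tau(\Theta_\sigma)$. Let $\Delta$ be complete and put $E=\Arg(\Delta)$.

In case (1), a code is a set $\sigma\subseteq\Rd$, and $\Theta_\sigma=\sigma\times T$. Take for $\sigma$ the rules $r$ such that no conclusion of $E$ lies in $U(r)\cup P(r)$. Then $\Arg(\Theta_\sigma)$ is the set of arguments not attacked by $E$. By Lemma~\ref{lem:conflict}, it equals $N_{\AT}(E)=\Arg(N_\tau(\Delta))$. Applying $K$ gives $N_\tau(\Theta_\sigma)=N_\tau^2(\Delta)=\Delta$.

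In case (2), by \eqref{eq:flags}, $\flg_u(X)\not\prec u$ holds iff one of the following does: $X$ is empty; $X$ lacks a sort $s$ with $u_s\neq\star$; or some rule of $X$ has a $u$-flag of the form $(s,0)$. Hence membership in $K(E)$ can be tested in polynomial time from the two sets
\[\{(\conc(A),\{s:D(A)^s\neq\emptyset\}):A\in E\},\qquad\{(\conc(A),r):A\in E,\ r\in D(A)\}.\]
Let a code be any pair of subsets of $\La\times\wp(\{1,2\})$ and $\La\times\Rd$, and define $\Theta_\sigma$ by this test. For the code displayed, $\Theta_\sigma=K(E)=N_\tau(\Delta)$. Again $N_\tau(\Theta_\sigma)=\Delta$.

\emph{Step 3: acceptance.} Put $\Delta_\sigma=N_\tau(\Theta_\sigma)$. Using Step 1 at most three times in succession, we decide membership in $\Delta_\sigma$, $N_\tau(\Delta_\sigma)$ and $N_\tau^2(\Delta_\sigma)$ in polynomial space. By looping over the assumptions we decide whether $\Delta_\sigma$ is complete, whether it is stable, and whether $\Delta_\sigma\subseteq\Delta_{\sigma'}$. Every complete extension has a code, so each acceptance problem is decided by two nested loops over codes.
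\end{proof}

\subsection{The dichotomy}

\begin{theorem}[Dichotomy]\label{thm:dich}
Fix either lifting. Let $\mathcal{C}$ be a class of finite partial orders closed under isomorphism and induced suborders, and consider the theories whose order of values is in $\mathcal{C}$.
\begin{itemize}
\item[(1)] If $\mathcal{C}$ omits some $O_k$, then $\tau$ is a polynomial-time $\sem$-translation of these theories into flat $\ABAf$, for all four semantics.
\item[(2)] Otherwise, unless $\cc{PH}=\cc{PSPACE}$, they have no polynomial-time $\sem$-translation into any of the systems $\ABAf$, $\ABAd$, $\ABAr$ of \cite{HPS}, flat or not, for any of the four semantics.
\end{itemize}
For the complete, grounded and preferred semantics, (2) holds already for the theories closed under transposition, and acceptance for these is then $\cc{PSPACE}$-complete.
\end{theorem}

\begin{proof}
Part (1) follows from Theorem~\ref{thm:tau} and Lemma~\ref{lem:types}. The rest follows from Theorems~\ref{thm:hard} and~\ref{thm:pspace}, once we know that acceptance in finite frameworks of the three systems is in $\cc{PH}$.

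Their semantics are defined by a bounded number of quantifiers over sets of assumptions, from polynomial-time conditions and from the relation ``some deduction tree for $\varphi$ contains exactly the assumptions in $\Delta$''. This relation is in $\cc{NP}$. Given such a tree, mark the root and one node for each member of $\Delta$. Keep the paths from the root to the marked nodes, with the rules applied along them. Between consecutive marked or branching nodes, cut out repetitions of a formula. What remains has polynomial size and can be guessed. Each omitted side premise need only be derivable without assumptions outside $\Delta$, which is checked by forward chaining.
\end{proof}

\begin{remark}
For contrapositive theories some complexity assumption is unavoidable. If $\cc{P}=\cc{PSPACE}$, then by Theorem~\ref{thm:pspace} a polynomial-time grounded translation can simply list the accepted formulas as facts.
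\end{remark}

\section{Succinct Dung frameworks as a special case of $\ASPIC$}\label{sec:succ}

Theorem~\ref{thm:pspace} leaves out the elitist lifting without contraposition. We now show that this case is as hard as the exponential translation $\tau$ allows. A \emph{succinct Dung framework} is a graph $G$ on $\{0,1\}^n$, $n\geq1$, whose edge relation is given by a Boolean circuit. The lifting is elitist throughout this section.

\subsection{Arguments that address one another}

The elitist comparison can test two bit strings for equality, so an argument can defeat exactly one among $2^n$ arguments with the same conclusion. Guards ensure that the address of the defeated argument stands in a prescribed relation to the attacker's own address. Transitivity of $\leq$ would make these two uses of the order interfere. We avoid this by arranging the arguments in a cycle of stages.

Let $d\geq2$. For each \emph{stage} $\rho\in\mathbb{Z}_d$, let $R_\rho$ be a binary relation on $\{0,1\}^n$ given by a circuit. By introducing variables for the gates we obtain a CNF $\Phi_\rho$ with $n$ \emph{input} variables, $n$ \emph{output} variables and auxiliary variables. It has a model with input $a$ and output $b$ iff $(a,b)\in R_\rho$. Different stages use disjoint variables. For an output literal $\ell$ of stage $\rho$, let $\ell^+$ be the corresponding input literal of stage $\rho+1$. Fix also a string $a^*\in\{0,1\}^n$.

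\begin{definition}[Stage theory]\label{def:stage}
The values are a greatest element $\top$ and elements $x_\ell,y_\ell$ for each literal $\ell$ of each stage. The remaining strict comparisons are, for $\ell$ of stage $\rho$:
\begin{center}
\begin{tabular}{lll}
(a) & $x_\ell<y_{\ell'}$ & if $\ell'\neq\ell$ is a literal of stage $\rho$;\\
(b) & $y_\ell<y_{\ell'}$ & if $\ell$ is an output literal and $\ell'\neq\ell^+$ is an input literal of stage $\rho+1$;\\
(c) & $x_\ell<y_{\ell'}$ & if $\ell'$ is an input literal of stage $\rho+1$.
\end{tabular}
\end{center}
For each variable $z$ and each $\ell\in\{z,\neg z\}$ there are rules
\[{\Rightarrow}\,\mathit{lit}_\ell\ \text{ of value }y_\ell,\qquad\mathit{lit}_\ell\to\mathit{var}_z,\qquad{\Rightarrow}\,w_\ell\ \text{ of value }x_\ell.\]
All further defeasible rules have value $\top$. Each stage $\rho$ has the following rules, where $z$ ranges over its variables:
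\[(\mathit{var}_z)_{z\text{ input}}\Rightarrow h_\rho,\qquad h_\rho,\ (\mathit{var}_z)_{z\text{ not input}}\to\mathit{all}_\rho.\]
A \emph{test} $\theta$ of stage $\rho$ consists of a CNF $c_1\wedge\dots\wedge c_m$ in the variables of that stage and a formula $\psi$. It contributes the following rules, for $1\leq j\leq m$ and $\ell\in c_j$:
\[\mathit{all}_\rho\to p_{\theta,0},\quad p_{\theta,j-1}\Rightarrow q_{\theta,j,\ell},\quad q_{\theta,j,\ell}\to p_{\theta,j},\quad p_{\theta,m}\to\psi,\quad w_{-\ell}\to\neg q_{\theta,j,\ell}.\]
Stage $\rho$ has the test $(\Phi_\rho,\neg h_{\rho+1})$. Stage $0$ has one more test, whose CNF says that the input is $a^*$ and whose formula is a fresh atom $g$.
\end{definition}

The comparisons form a strict partial order. Indeed, the only chains of three elements avoiding $\top$ consist of a step (a) followed by a step (b), and (c) relates their endpoints. Since $d\geq2$, we never have $x_\ell<y_\ell$. The theory is computable in polynomial time.

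There is exactly one argument for $h_\rho$ for each input $a$. We call it the \emph{core} $(\rho,a)$. Every argument contains at most one core, and arguments without a core are unattacked. The arguments for the formulas $\neg q_{\theta,j,\ell}$ are again called \emph{guards}; they have no core. An argument with a core is \emph{valid} if no guard defeats it, and \emph{invalid} otherwise. Cores are valid.

\begin{lemma}\label{lem:stage}
In the stage theory:
\begin{itemize}
\item[(1)] there is a valid argument for $\neg h_{\rho+1}$ with core $(\rho,a)$ that defeats the core $(\rho+1,b)$ iff $(a,b)\in R_\rho$;
\item[(2)] there is a valid argument for $g$ with core $(0,a)$ iff $a=a^*$;
\item[(3)] a valid argument has the same defeaters as its core $(\rho,a)$, and these are arguments for $\neg h_\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
An argument that passes through $\mathit{all}_\rho$ determines an assignment $\alpha$ to the variables of stage $\rho$, and every assignment arises. Its values are $\top$ and the $y_\ell$ with $\ell$ true under $\alpha$.

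The guard against $q_{\theta,j,\ell}$ has the single value $x_{-\ell}$. By (a), this value is below all those just listed iff $\ell$ is true under $\alpha$. So the guard defeats an argument for $q_{\theta,j,\ell}$ iff $\ell$ is false under $\alpha$. Hence a valid argument with assignment $\alpha$ can complete a test iff $\alpha$ satisfies its CNF. This gives (2).

Let $A$ be an argument for $\neg h_{\rho+1}$ with assignment $\alpha$, and let $B$ be the core $(\rho+1,b)$. The values of $B$ are $\top$ and the $y_{\ell'}$ for the input literals $\ell'$ true under $b$. By (b), $A\prec B$ iff some output literal $\ell$ is true under $\alpha$ while $\ell^+$ is false under $b$. So $A$ defeats $B$ iff the output of $\alpha$ is $b$. This gives (1).

All attacks are at cores or come from guards, which gives (3).
\end{proof}

\begin{theorem}\label{thm:succ}
From a succinct Dung framework $G$ and a vertex $a^*$ one can compute in polynomial time a theory with the following property under the elitist lifting. For each $\sem$, there is a bijection from the $\sem$-extensions of $G$ onto those of the theory, and an extension contains $a^*$ iff its image contains an argument for $g$.
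\end{theorem}

\begin{proof}
Take $d=3$. Let $R_0$ and $R_1$ be the identity, and let $R_2$ be the edge relation of $G$. Let $H$ be the graph on the cores with an edge from $(\rho,a)$ to $(\rho+1,b)$ whenever $(a,b)\in R_\rho$.

For a set $W$ of cores, let $E(W)$ consist of the arguments without a core and the valid arguments whose core is in $W$. The map $E$ is an order embedding. Since $E(W)$ contains all guards, Lemma~\ref{lem:stage} gives
\[N_{\AT}(E(W))=E(N_H(W)).\]
Every set $N_{\AT}(E')$ contains all guards. So $N_{\AT}^2(E')$ contains no invalid argument, and by Lemma~\ref{lem:stage}(3) it has the form $E(W)$. Hence $E$ is an order isomorphism from $\Fix(N_H^2)$ onto $\Fix(N_{\AT}^2)$ that commutes with the operators.

Write a set of cores as a triple of subsets of $\{0,1\}^n$, and write $S^c$ for the complement of $S$. Then
\[N_H(S_0,S_1,S_2)=(N_G(S_2),S_0^c,S_1^c),\qquad N_H^2(S_0,S_1,S_2)=(N_G(S_1^c),N_G(S_2)^c,S_0).\]
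So the fixed points of $N_H^2$ are the triples $J(S)=(S,N_G(S)^c,S)$ with $S\in\Fix(N_G^2)$. The map $J$ is an order isomorphism between these sets of fixed points, and $N_H(J(S))=J(N_G(S))$.

Now apply Remark~\ref{rem:transfer} to $E\circ J$. The assertion about $g$ follows from Lemma~\ref{lem:stage}(2).
\end{proof}

\subsection{Unconditional lower bounds}

We use two groups of known facts. First, in flat $\ABAf$, grounded acceptance is in $\cc{P}$, credulous acceptance under the four semantics is in $\cc{NP}$, skeptical stable acceptance is in $\cc{coNP}$, and skeptical preferred acceptance is in $\Pi_2^p$ \cite{DNT,DD}.

Second, suppose instances are described by circuits that compute their incidence relations. Then circuit evaluation is $\cc{EXP}$-complete, satisfiability of CNFs is $\cc{NEXP}$-complete, and truth of $\forall\exists$-quantified CNFs is $\cc{coNEXP}^{\cc{NP}}$-complete \cite{PY,Pap,GLV}. These are the Cook--Levin constructions for computations of exponential length.

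\begin{theorem}\label{thm:exp}
For unrestricted theories under the elitist lifting:
\begin{itemize}
\item[(1)] grounded and skeptical complete acceptance are $\cc{EXP}$-complete;
\item[(2)] credulous complete, preferred and stable acceptance are $\cc{NEXP}$-complete, and skeptical stable acceptance is $\cc{coNEXP}$-complete;
\item[(3)] skeptical preferred acceptance is $\cc{coNEXP}^{\cc{NP}}$-complete.
\end{itemize}
\end{theorem}

\begin{proof}
For membership, compute $\tau(\AT)$ in exponential time and use the bounds for flat $\ABAf$. Skeptical complete acceptance coincides with grounded acceptance.

For hardness, by Theorem~\ref{thm:succ} it suffices to treat succinct Dung frameworks. We use the standard graphs of \cite{DT,DBC}; see also \cite{DD}.

(1) Rewrite a circuit, gate by gate, with NOR gates only, and view it as an acyclic graph. Its grounded extension is the set of true gates.

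(2) Given a CNF, take as vertices its literals, its clauses and two vertices $f,f'$. Complementary literals attack each other, literals attack the clauses containing them, clauses attack $f$, and $f$ attacks $f'$. The CNF is satisfiable iff $f$ lies in some complete (equivalently, preferred or stable) extension. It is unsatisfiable iff $f'$ lies in every stable extension.

(3) Given a $\forall\exists$-quantified CNF, let $f'$ also attack itself and all existential literals. The formula is true iff $f$ lies in every preferred extension.

In each case, whether an edge is present is determined by a constant number of queries to the description of the instance. A circuit for the graph is therefore computable in polynomial time. Strings that encode no vertex are left isolated.
\end{proof}

\begin{corollary}\label{cor:no}
Under the elitist lifting, for none of the four semantics is there a polynomial-time $\sem$-translation of all theories into flat $\ABAf$.

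Moreover, there are theories of size polynomial in $n$ with at least $2^{2^{n-1}}$ complete, preferred and stable extensions. Any assumption-based framework with that many extensions has at least $2^{n-1}$ assumptions, whether or not it is flat or prioritized.
\end{corollary}

\begin{proof}
The time hierarchy theorems, which relativize, give $\cc{P}\neq\cc{EXP}$, $\cc{NP}\neq\cc{NEXP}$ and $\cc{NP}^{\cc{NP}}\neq\cc{NEXP}^{\cc{NP}}$. So the first assertion follows from Theorem~\ref{thm:exp}. For the second, apply Theorem~\ref{thm:succ} to the graph in which two strings attack each other iff they differ exactly in the last bit. It has $2^{2^{n-1}}$ stable extensions.
\end{proof}

\subsection{Consistency without contraposition}

The extensions in Theorem~\ref{thm:succ} can contain a guard for $\neg q$ together with an argument for $q$. Exponential hardness does not depend on this defect. Call an extension \emph{consistent} if it has no conclusions $\varphi,\psi$ with $\varphi\in\overline{\psi}$. By Remark~\ref{rem:self}, a consistent complete extension satisfies the closure and consistency postulates of \cite{CA}.

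\begin{theorem}\label{thm:consistent}
Under the elitist lifting, grounded acceptance is $\cc{EXP}$-hard even for theories all of whose complete extensions are consistent.
\end{theorem}

\begin{proof}
Given $G$ and $a^*$, take the stage theory with $d=2$, where both $R_0$ and $R_1$ are the edge relation of $G$. Give the rule with head $h_1$ the name $\neg h_1$. For each literal $\ell$ of stage $0$, give ${\Rightarrow}\,w_\ell$ the name $\neg w_\ell$. Call an argument \emph{excluded} if it uses a named rule. Every new defeat is between excluded arguments, and by Remark~\ref{rem:self} no conflict-free set defends an excluded argument.

For $S\subseteq\{0,1\}^n$, let $E_S$ consist of the non-excluded arguments without a core and the valid arguments with a core $(0,a)$ where $a\in S$. The negative conclusions of $E_S$ are among $\neg h_1$ and the formulas $\neg q$ of stage $1$. No member of $E_S$ has a core of stage $1$. So $E_S$ is consistent and conflict-free.

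Every complete extension $E$ has the form $E_S$. Indeed, $E$ contains no excluded argument. It contains the other arguments without a core, as these are unattacked. The guards of stage $0$ are attacked only by excluded arguments, so $E$ defends no invalid argument of stage $0$. Finally, by Lemma~\ref{lem:stage}(3), it defends a valid argument of stage $0$ iff it defends its core.

The same observations about defence apply to every $E_S$. So $E_S$ is complete iff the cores $(0,a)$ that it defends are exactly those with $a\in S$. The set $E_S$ contains the guards of stage $1$, so it defeats all invalid arguments of that stage. By Lemma~\ref{lem:stage}, it defeats a valid argument with core $(1,b)$ iff $b\notin N_G(S)$. By the same lemma, it therefore defends $(0,a)$ iff no $b\in N_G(S)$ has an edge to $a$, that is, iff $a\in N_G^2(S)$.

Thus the complete extensions are the sets $E_S$ with $S\in\Fix(N_G^2)$, and all are consistent. The least one contains an argument for $g$ iff $a^*$ is in the grounded extension of $G$. This is $\cc{EXP}$-hard to decide, by the proof of Theorem~\ref{thm:exp}(1).
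\end{proof}

\section{Related Work}

\paragraph{On the relation between $\ASPIC$ and ABA.}
Prakken \cite{Prakken} embeds flat ABA in $\ASPIC$, and Heyninck and Stra{\ss}er \cite{HS} translate $\ASPIC$ without priorities into ABA. The device of labelling formulas with priorities is taken from \cite{HPS}. Theorem~\ref{thm:tau} extends these constructions by labelling assumptions with the strength of the attacked derivation. Priorities also have a cost within ABA: with reverse defeat, credulous admissible acceptance in flat frameworks is $\Sigma_2^p$-complete \cite{LWJ21}. Theorem~\ref{thm:dich} shows that this additional power does not suffice to absorb $\ASPIC$ in polynomial time, unless $\cc{PH}=\cc{PSPACE}$.

\paragraph{On the complexity of $\ASPIC$.}
The closest results are due to Lehtonen, Odekerken, Wallner and J\"arvisalo \cite{LOWJ}. For the last-link principle, with either lifting, they rephrase the semantics in terms of defeasible elements and obtain the usual bounds $\cc{P}$, $\cc{NP}$, $\cc{coNP}$ and $\Pi_2^p$. For the weakest-link principle they show that computing the grounded extension is $\cc{NP}$-hard. Theorems~\ref{thm:hard}, \ref{thm:pspace} and~\ref{thm:exp} give the exact complexity of grounded acceptance and also cover the complete and preferred semantics.

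Lehtonen, Wallner and J\"arvisalo \cite{LWJ22} rephrase the stable semantics under the weakest-link principle in terms of sets of defeasible elements, and obtain completeness for the second level of the polynomial hierarchy. For contrapositive theories, Lemma~\ref{lem:conflict} shows why such a description exists: a stable extension consists of all arguments built from the rules it does not attack. Our lower bounds for the stable semantics concern theories that are not contrapositive, whose stable extensions need not be describable in this way (Corollary~\ref{cor:no}).

\section{Conclusion}

This paper has two main results on finite theories under the weakest-link principle. First, the priorities of $\ASPIC$ can always be moved into the object language of flat ABA. Unless $\cc{PH}=\cc{PSPACE}$, this can be done in polynomial time on a class of orders closed under induced suborders exactly when the class omits some $O_k$. Second, for arbitrary orders, grounded, complete and preferred acceptance are $\cc{PSPACE}$-complete under contraposition or under the democratic lifting. With neither restriction they are complete for exponential-time classes. We close with three consequences and the questions they raise.

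\smallskip\noindent
(1) A single undefeated argument can encode a winning strategy for a quantified Boolean formula. The difficulty in Theorem~\ref{thm:hard} does not come from choosing between extensions, since there is only one. It comes from comparing an attacker with a whole derivation.

\smallskip\noindent
(2) Contraposition has a computational role besides securing consistency. It keeps elitist grounded reasoning in $\cc{PSPACE}$, whereas consistency alone leaves it $\cc{EXP}$-hard. We have not determined for which classes of orders the exponential lower bounds hold. Our construction uses chains of four values, while those of $O_k$ have two.

\smallskip\noindent
(3) Solvers for flat ABA can be applied at polynomial cost to $\ASPIC$ with total orders, interval orders or orders of bounded width. It remains to be seen whether a similar boundary exists when priorities are themselves the conclusions of arguments.

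\end{document}
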